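# False Minima of the Residual Norm of the Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Line search methods solve the algebraic Riccati equation $F+A^*X+XA-XGX=0$ by reducing the Frobenius norm of its residual. We ask whether this norm has local minima that are not global, and answer the question for $G\ge0$ and $(A,G)$ controllable. For real data and real symmetric $X$, there are none if $AG$ is symmetric. For every other real pair there is an open set of positive definite $F$ with exponentially many such minima, which trap Newton's method with exact line search. For Hermitian $X$ there are none, whatever the Hermitian matrix $F$. Consequently a safeguarded line search in complex arithmetic minimizes the residual from every starting guess. The Hermitian result fails for pairs that are only stabilizable.

## 1 Introduction

We consider the continuous-time algebraic Riccati equation

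$$0=\mathcal R(X)=F+A^*X+XA-XGX, \tag{1}$$

where $A,F,G\in\mathbb C^{n\times n}$, $F=F^*$ and $G=G^*\ge0$. Except in Example 2, the pair $(A,G)$ is assumed to be *controllable*: no nonzero $A^*$-invariant subspace lies in $\ker G$. The closed loop matrix is $A_X=A-GX$, and $(A_X,G)$ is controllable as well. We call $X$ *stabilizing* if $A_X$ is stable.

The unknown ranges over the space $\mathbb H$ of Hermitian matrices or over the space $\mathbb S$ of real symmetric matrices. Whenever $\mathbb S$ is used, the data are real. The generalized equation treated in [1] reduces to (1) by a linear change of the unknown that leaves the residual unchanged.

Benner and Byers [1, 2] combined Newton's method [8] with the minimization of

$$\phi(X)=\|\mathcal R(X)\|_F^2 .$$

With the Lyapunov operator $\Omega_X(H)=A_X^*H+HA_X$, their method reads as follows.

**Algorithm 1 (Newton's method with exact line search [1])**

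1. Choose $X_0$.
2. For $j=0,1,2,\dots$
   - 2.1 Solve $\Omega_{X_j}(N_j)=-\mathcal R(X_j)$.
   - 2.2 Let $t_j$ minimize $\phi(X_j+tN_j)$ over $t\in[0,2]$.
   - 2.3 Set $X_{j+1}=X_j+t_jN_j$.

Their convergence theory, which Guo and Laub [6] extended to stabilizable pairs, concerns stabilizing starting guesses. They also note that the algorithm turns (1) into a least squares problem, and suggest using other starting guesses to compute other solutions [1, Remark 11].

This raises a question about the least squares problem itself. Call a local minimizer of $\phi$ a *false minimum* if it is not a global minimizer on the space under consideration. For which equations do false minima exist? They occur already for a harmonic oscillator with unit weights.

**Example 1** Let

$$A=\frac12\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F=G=I_2,\qquad X=\begin{bmatrix}c+a&b\\b&c-a\end{bmatrix}\in\mathbb S .$$

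The real symmetric solutions are $\pm I_2$. With $\rho^2=a^2+b^2$, one finds

$$\tfrac12\phi(X)=\tfrac34+\left(c^2+\rho^2-\tfrac12\right)^2+c^2(4\rho^2-1).$$

Every point of the circle $c=0$, $\rho^2=1/2$ is therefore a false minimum.

Minimization methods for (1) include Davidon's method [12] and conjugate gradients, for which a local analysis is given in [5]. For general nonlinear systems, Powell [13] showed that Newton's method with exact line search can miss the solution. Global optimality results for the linear quadratic cost, such as [4], concern a different function, defined only for stabilizing feedbacks. We know of no earlier determination of when $\phi$ has false minima.

The closest work is on sums of squares. Legat, Yuan and Parrilo [10] proved that $\|u_1^2+u_2^2-p\|^2$ has no false minima for univariate polynomials. If $G$ has rank one, solving (1) in $\mathbb H$ amounts to a scalar spectral factorization, so our Hermitian theorem is then a state space counterpart of their result. Blekherman, Sinn, Velasco and Zhang [3] showed that the direct extension of [10] to real matrix polynomials is false. The use of null vectors of the Hessian in Lemma 2 below also appears in these two papers; see in particular [3, Theorem 1.4].

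Section 2 collects the optimality conditions. Section 3 shows that $\phi$ is free of false minima on $\mathbb S$ for all $F$ if and only if $AG$ is symmetric. Otherwise their number is at least of order $3^{n/2}$ for an open set of $F>0$. Section 4 shows that there are no false minima on $\mathbb H$, whatever the rank of $G$. Section 5 derives a globally convergent method from this, and Sections 6 and 7 contain examples and conclusions.

## 2 Critical Points of the Residual Norm

Let $\mathbb V$ stand for $\mathbb H$ or $\mathbb S$, with the trace inner product. Fix $X\in\mathbb V$ and write

$$R=\mathcal R(X),\qquad q(H)=\operatorname{trace}(RHGH).$$

Since $\mathcal R(X+H)=R+\Omega_X(H)-HGH$, we have

$$\phi(X+H)=\phi(X)+2\operatorname{trace}\big((A_XR+RA_X^*)H\big)-2q(H)+\|\Omega_X(H)-HGH\|_F^2. \tag{2}$$

We call $X$ a *second-order point on* $\mathbb V$ if the gradient of $\phi$ vanishes at $X$ and the Hessian is positive semidefinite. By (2), this means

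$$A_XR+RA_X^*=0 \tag{3}$$

and

$$\|\Omega_X(H)\|_F^2-2q(H)\ge0\qquad\text{for all }H\in\mathbb V. \tag{4}$$

Every local minimizer is a second-order point. The following certificate identifies global minimizers.

**Lemma 1** *If (3) holds and $R\le0$, then $X$ minimizes $\phi$ on $\mathbb H$.*

*Proof:* Since $HGH\ge0$, we have $q(H)\le0$. The claim follows from (2). $\square$

Condition (4) will be used only through the next lemma.

**Lemma 2** *Let $X$ be a second-order point on $\mathbb V$, and let $H\in\mathbb V$ satisfy $\Omega_X(H)=0$. Then $q(H)\le0$. If $q(H)=0$, then $RHG+GHR=0$.*

*Proof:* The first claim is immediate from (4). If $q(H)=0$, the positive semidefinite form (4) vanishes at $H$, so $H$ lies in its kernel. Hence $\operatorname{trace}((RHG+GHR)Z)=0$ for all $Z\in\mathbb V$. Take $Z=RHG+GHR$. $\square$

## 3 Real Symmetric Matrices

All data in this section are real. False minima will arise from real solutions that disappear when $F$ is perturbed. To count solutions, we use the classification of Willems [14]; see also [9].

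**Theorem 3** *Suppose that $(A,G)$ is controllable and that (1) has a stabilizing solution $X_+\in\mathbb S$. Then the solutions in $\mathbb S$ correspond bijectively to the invariant subspaces of $A_{X_+}$ in $\mathbb R^n$. If $X$ corresponds to a subspace of dimension $d$, then $A_X$ has $d$ eigenvalues in the open left half plane and $n-d$ in the open right half plane.*

If $A_{X_+}$ is nonderogatory, its invariant subspaces correspond to the monic real divisors of its characteristic polynomial. A double real eigenvalue thus contributes a factor 3 to the number of solutions. A simple real eigenvalue or a simple nonreal pair contributes a factor 2.

For $X\in\mathbb S$, let

$$F(X)=XGX-A^TX-XA$$

be the constant term for which $X$ solves (1). The next lemma produces many double eigenvalues. Its proof is in Appendix A.

**Lemma 4** *Suppose that $AG$ is not symmetric, and let $k=\max\{1,\lfloor(n-1)/2\rfloor\}$. There is an $X_+\in\mathbb S$ with $F(X_+)>0$ such that $A_{X_+}$ is nonderogatory, its eigenvalues are negative and at most double, and at least $k$ of them are double.*

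These eigenvalues can be moved off the real axis one pair at a time.

**Lemma 5** *Let $X\in\mathbb S$, and let $\mu$ be a real eigenvalue of $A_X$ of algebraic multiplicity two and geometric multiplicity one. There are arbitrarily small $H\in\mathbb S$ for which $A_{X+H}$ has a nonreal pair in place of $\mu$, while the other eigenvalues and their Jordan blocks are unchanged.*

*Proof:* Choose a real matrix $W=[w_1,w_2]$ of rank two with

$$W^TA_X=\begin{bmatrix}\mu&1\\0&\mu\end{bmatrix}W^T .$$

Put $\gamma_{ij}=w_i^TGw_j$ and $H=\varepsilon(w_1w_2^T+w_2w_1^T)$. Then $A_{X+H}$ agrees with $A_X$ on the invariant subspace $\ker W^T$, and

$$W^TA_{X+H}=\begin{bmatrix}\mu-\varepsilon\gamma_{12}&1-\varepsilon\gamma_{11}\\-\varepsilon\gamma_{22}&\mu-\varepsilon\gamma_{12}\end{bmatrix}W^T .$$

Since $w_2$ is a left eigenvector, controllability gives $\gamma_{22}>0$. The last $2\times2$ matrix therefore has nonreal eigenvalues for small $\varepsilon>0$. $\square$

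We also need to know that a step of Algorithm 1 cannot cross a ridge of $\phi$.

**Lemma 6** *In Algorithm 1, $\phi\le\phi(X_j)$ on the whole segment from $X_j$ to $X_{j+1}$.*

*Proof:* Let

$$P(t)=\mathcal R(X_j+tN_j)=(1-t)\mathcal R(X_j)-t^2N_jGN_j$$

and $f(t)=\|P(t)\|_F^2$. Direct calculation gives

$$P+(1-t)P'=\tfrac12\,t(2-t)P''. \tag{5}$$

Suppose that the claim fails. Since $f(t_j)\le f(0)$, the function $f$ has a local maximum at some $t\in(0,2)$ with $f(t)>0$. There $\langle P,P'\rangle=0$, so (5) yields $\langle P,P''\rangle>0$. Hence $f''(t)=2\|P'\|_F^2+2\langle P,P''\rangle>0$, a contradiction. $\square$

We can now answer the question for real symmetric matrices.

**Theorem 7** *Let $(A,G)$ be real and controllable, with $G\ge0$.*

*(a) If $AG$ is symmetric, then for every $F\in\mathbb S$ each second-order point on $\mathbb S$ is a global minimizer of $\phi$.*

*(b) If $AG$ is not symmetric, let $k=\max\{1,\lfloor(n-1)/2\rfloor\}$. There is a nonempty open set of positive definite $F\in\mathbb S$ for which $\phi$ has at least $3^k-2^k$ false minima on $\mathbb S$ with the following property. They have pairwise disjoint neighborhoods that Algorithm 1 cannot leave and on which $\phi$ is bounded away from zero.*

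*Proof:* (a) The identity $GA^T=AG$ shows that $\ker G$ is $A^T$-invariant, so $G>0$. Let $X$ be a second-order point. Since $GA_X^T$ is symmetric, there is a real basis $w_1,\dots,w_n$ with

$$A_X^Tw_i=\mu_iw_i,\qquad w_i^TGw_j=\delta_{ij}.$$

Put $r_{ij}=w_i^TRw_j$. By (3), $(\mu_i+\mu_j)r_{ij}=0$.

Suppose that $\mu_i=-\mu_j\ne0$. The matrix $H=w_iw_j^T+w_jw_i^T$ satisfies $\Omega_X(H)=0$ and $q(H)=r_{ii}+r_{jj}=0$. Lemma 2 gives

$$0=w_i^T(RHG+GHR)w_i=2r_{ij}.$$

Thus $r_{ij}=0$ unless $\mu_i=\mu_j=0$. For $w\in\ker A_X^T$, Lemma 2 with $H=ww^T$ gives $(w^TGw)(w^TRw)\le0$. Hence $R\le0$, and Lemma 1 applies.

(b) Take $X_+$ from Lemma 4, with $\ell\ge k$ double eigenvalues, and put $F_0=F(X_+)$. By Theorem 3, the equation with constant term $F_0$ has exactly $3^\ell2^{n-2\ell}$ solutions in $\mathbb S$. Choose pairwise disjoint closed balls $\mathcal B_i$ centered at them. Let $3\eta>0$ be the minimum of the residual norm of this equation on their boundaries.

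Apply Lemma 5 once for each double eigenvalue. This gives an $\tilde X$ so close to $X_+$ that

- $F(\tilde X)>0$ and $\|F(\tilde X)-F_0\|_F<\eta$;
- $A_{\tilde X}$ is stable and has simple eigenvalues, among them exactly $\ell$ nonreal pairs.

These properties persist near $\tilde X$. The map $X\mapsto F(X)$ has the nonsingular derivative $-\Omega_{\tilde X}$ at $\tilde X$, so it takes a small neighborhood of $\tilde X$ onto an open set. Fix $F$ in this set. By Theorem 3, equation (1) has exactly $2^\ell2^{n-2\ell}$ solutions in $\mathbb S$. In particular, $\min\phi=0$.

The residuals for $F$ and $F_0$ differ by $F-F_0$. Hence $\|\mathcal R\|_F<\eta$ at the center of each $\mathcal B_i$, and $\|\mathcal R\|_F>2\eta$ on its boundary. The minimum of $\phi$ on $\mathcal B_i$ is therefore attained in the interior. At least

$$2^{n-2\ell}(3^\ell-2^\ell)\ \ge\ 3^k-2^k$$

of the balls contain no solution. In each of these, the minimum is positive and is attained at a false minimum. The set $\{X\in\mathcal B_i:\|\mathcal R(X)\|_F<2\eta\}$ is a neighborhood of this point, and by Lemma 6 no step of Algorithm 1 leaves it. $\square$

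The exceptional case (a) is the matrix square root problem. There $P=G^{-1}A$ is symmetric, and (1) becomes $(X-P)G(X-P)=F+PGP$.

**Remark 8** For $F>0$, Algorithm 1 preserves the inertia of $A_{X_j}$ [1, Remark 11]. It must therefore fail if no solution has the inertia of the starting guess. For $n\ge3$, it can fail even when such a solution exists.

To see this, choose the balls in the proof so small that the inertia is constant on each. When the double eigenvalues split, the number of monic real quadratic divisors of the characteristic polynomial decreases but stays positive. By Theorem 3, some ball with exactly two stable closed loop eigenvalues then contains no solution, although solutions with this inertia exist.

## 4 Hermitian Matrices

We now show that the false minima of Section 3 disappear in the larger space $\mathbb H$. The same argument tells us where they lie in $\mathbb S$, so we treat both spaces together. In the next two lemmas, $X$ is a second-order point on $\mathbb V$.

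**Lemma 9** *Let $K\in\mathbb C^{n\times n}$ satisfy*

$$A_X^*K+KA_X=0,\qquad K^*RK\ge0,\qquad KRK^*\ge0 .$$

*If $\mathbb V=\mathbb S$, assume also that $K=K^T$. Then $RK=0$.*

*Proof:* For real $\theta$, the matrix $H_\theta=e^{i\theta}K+e^{-i\theta}K^*$ belongs to $\mathbb V$, and $\Omega_X(H_\theta)=0$. By Lemma 2,

$$0\ge q(H_\theta)=\operatorname{trace}(GKRK^*)+\operatorname{trace}(GK^*RK)+2\operatorname{Re}\big(e^{2i\theta}\operatorname{trace}(GKRK)\big).$$

The first two terms are nonnegative, and the third has mean zero over $\theta$. Hence all three vanish. In particular, $KRK^*G=0$ and $q(H_\theta)=0$ for every $\theta$.

Lemma 2 now gives $RH_\theta G+GH_\theta R=0$ for every $\theta$, so $RK^*G+GK^*R=0$. Multiplying on the left by $RK$, we obtain

$$(K^*R)^*G(K^*R)=-RKRK^*G=0 .$$

Thus the range of $K^*R$ lies in $\ker G$. It is $A_X^*$-invariant, because (3) gives

$$A_X^*K^*R=-K^*A_XR=K^*RA_X^* .$$

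Controllability forces $K^*R=0$. $\square$

Suitable matrices $K$ can be built from Jordan chains. Let $\mathcal E_\mu=\ker(A_X^*-\mu I)^n$. By (3), $R$ maps $\mathcal E_\mu$ into $\ker(A_X+\mu I)^n$. Consequently,

$$y^*Rx=0\qquad\text{for }x\in\mathcal E_\mu,\ y\in\mathcal E_\nu,\ \nu\ne-\bar\mu . \tag{6}$$

For $x\in\mathcal E_\mu$, let $\mathcal Z(x)$ be the span of the vectors $(A_X^*-\mu I)^jx$, $j\ge0$. We call its dimension the *height* of $x$.

**Lemma 10** *Let $x\in\mathcal E_\mu$ and $y\in\mathcal E_{-\bar\mu}$ have the same height $s\ge1$. Suppose that the form $z^*Rz$ is nonnegative on $\mathcal Z(x)$ and on $\mathcal Z(y)$. If $\mathbb V=\mathbb S$, assume also that $\mu\notin\mathbb R$. Then $Rx=0$.*

*Proof:* Put $x_j=(A_X^*-\mu I)^jx$, $y_j=(A_X^*+\bar\mu I)^jy$, and

$$K=\sum_{j=0}^{s-1}(-1)^jx_j\,y_{s-1-j}^* .$$

Since $x_s=y_s=0$, the sum

$$A_X^*K+KA_X=\sum_{j=0}^{s-1}(-1)^j\big(x_{j+1}y_{s-1-j}^*+x_jy_{s-j}^*\big)$$

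telescopes to zero. The ranges of $K$ and $K^*$ are $\mathcal Z(x)$ and $\mathcal Z(y)$. If $\mathbb V=\mathbb H$, Lemma 9 gives $RK=0$ and hence $Rx=0$.

If $\mathbb V=\mathbb S$, use $\hat K=K+K^T$, which also satisfies $A_X^*\hat K+\hat KA_X=0$. Its range lies in $\mathcal Z(x)+\overline{\mathcal Z(y)}$, where $\overline{\mathcal Z(y)}\subset\mathcal E_{-\mu}$. The form is nonnegative on both summands. They are $R$-orthogonal by (6), because $\mu\notin\mathbb R$. Hence $\hat K^*R\hat K\ge0$, and the same holds for its complex conjugate $\hat KR\hat K^*$.

Lemma 9 gives $RK+RK^T=0$. The ranges of these two terms lie in the root subspaces of $A_X$ for the distinct numbers $-\mu$ and $\mu$. So $RK=0$ again. $\square$

**Theorem 11** *Let $(A,G)$ be controllable, with $G\ge0$, and let $F$ be Hermitian.*

*(a) Every second-order point on $\mathbb H$ is a global minimizer of $\phi$. If (1) has a Hermitian solution, every such point is a solution.*

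*(b) If the data are real and $X$ is a false minimum on $\mathbb S$, then there is a real $\lambda\ge0$ such that $\lambda$ and $-\lambda$ are eigenvalues of $A_X$. Moreover, $\phi$ has negative curvature at $X$ in some direction $iJ$ with $J$ real and skew-symmetric.*

*Proof:* Let $X$ be a second-order point on $\mathbb V$. If $\mathbb V=\mathbb S$, assume that there is no $\lambda$ as in (b). We show that $R\le0$. By Lemma 1, this proves (a) and the first claim of (b).

First we show that $R\mathcal E_\mu=\{0\}$ whenever $\operatorname{Re}\mu\ne0$. Suppose not. Among all vectors in these root subspaces with $Rx\ne0$, choose $x\in\mathcal E_\mu$ of least height $s$. By (6), there is a $y\in\mathcal E_{-\bar\mu}$ with $y^*Rx\ne0$. In the real case, our assumption then implies $\mu\notin\mathbb R$.

Since $Ry\ne0$, the height of $y$ is at least $s$. Replace $y$ by a vector of height exactly $s$ in $\mathcal Z(y)$. By (6), the form $z^*Rz$ vanishes on $\mathcal E_\mu$ and on $\mathcal E_{-\bar\mu}$. Lemma 10 gives $Rx=0$, a contradiction.

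Next let $\mu$ be an eigenvalue of $A_X^*$ with $\operatorname{Re}\mu=0$. In the real case $\mu\ne0$, so again $\mu\notin\mathbb R$. With $M=A_X^*-\mu I$, equation (3) reads $RM=-M^*R$.

Suppose that $RM\mathcal E_\mu\ne\{0\}$, and let $j\ge1$ be maximal with $RM^j\mathcal E_\mu\ne\{0\}$. For $z\in\mathcal E_\mu$,

$$(M^jz)^*R(M^jz)=(-1)^jz^*RM^{2j}z=0 .$$

Choose $x\in M^j\mathcal E_\mu$ with $Rx\ne0$. The form vanishes on $\mathcal Z(x)\subset M^j\mathcal E_\mu$, so Lemma 10 with $y=x$ gives a contradiction. Hence $RM\mathcal E_\mu=\{0\}$.

If some $x\in\mathcal E_\mu$ had $x^*Rx>0$, the form would now be nonnegative on $\mathcal Z(x)$, and Lemma 10 would give $Rx=0$. So the form is nonpositive on $\mathcal E_\mu$. Root subspaces for different imaginary eigenvalues are $R$-orthogonal by (6), and $R$ annihilates all the others. Therefore $R\le0$.

Finally, let $X$ be a false minimum on $\mathbb S$. It satisfies (3) and is not a global minimizer on $\mathbb H$. By (a), the Hessian on $\mathbb H$ has a negative direction. Since $\phi(\bar Z)=\phi(Z)$ for real data, the Hessian at $X$ does not couple real and imaginary directions. It is nonnegative on the real ones, so an imaginary one is negative. $\square$

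**Remark 12** Theorems 7(a) and 11 also hold for $f(\mathcal R(X))$ in place of $\phi$, where $f$ is convex and twice continuously differentiable. In the statements about $\mathbb S$, one also assumes $f(\bar Z)=f(Z)$. Indeed, (3) and Lemmas 1 and 2 remain valid with $R$ replaced by $\nabla f(\mathcal R(X))$. This covers weighted Frobenius norms. Properties of a parametrization that are independent of the cost function are studied in general in [11].

## 5 Convergence of a Safeguarded Line Search

By Theorem 11, Algorithm 1 can be repaired by adding two search directions and working in $\mathbb H$. By (2), each additional line search again minimizes a polynomial of degree at most four.

**Algorithm 2 (Safeguarded exact line search)**

1. Choose any $X_0\in\mathbb H$.
2. For $j=0,1,2,\dots$
   - 2.1 If $\Omega_{X_j}$ is nonsingular, let $Z_0$ be the result of one step of Algorithm 1 from $X_j$. Otherwise let $Z_0=X_j$.
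   - 2.2 If $\phi(Z_0)\le\phi(X_j)/4$, set $X_{j+1}=Z_0$ and go to the next $j$.
   - 2.3 Let $D_1=\nabla\phi(X_j)$. Let $D_2\in\mathbb H$ be a unit eigenvector for the smallest eigenvalue of the Hessian of $\phi$ at $X_j$.
   - 2.4 For $i=1,2$, let $Z_i$ minimize $\phi$ on $X_j+\mathbb RD_i$.
   - 2.5 Let $X_{j+1}$ be the one of $Z_0,Z_1,Z_2$ with the smallest value of $\phi$.

The following lemma is the Hermitian form of [1, Lemma 13].

**Lemma 13** *The sublevel sets of $\phi$ in $\mathbb H$ are bounded.*

*Proof:* Suppose that $\mathcal R(X_j)$ is bounded, $\|X_j\|_F\to\infty$ and $X_j/\|X_j\|_F\to Y\ne0$. Dividing $\mathcal R(X_j)$ by $\|X_j\|_F^2$ gives $YGY=0$. Dividing it by $\|X_j\|_F$ gives $A^*Y+YA\ge0$.

For $x\in\ker Y$, we have $x^*(A^*Y+YA)x=0$ and hence $YAx=0$. So $\ker Y$ is $A$-invariant. The range of $Y$ is then a nonzero $A^*$-invariant subspace of $\ker G$, contrary to controllability. $\square$

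**Theorem 14** *Let $(A,G)$ be controllable, with $G\ge0$, and let $F$ be Hermitian. For every $X_0\in\mathbb H$, the iterates of Algorithm 2 are bounded and $\phi(X_j)$ decreases to $\min_{\mathbb H}\phi$. If, in addition, (1) has a Hermitian solution and the matrix*

$$\mathcal H=\begin{bmatrix}A&-G\\-F&-A^*\end{bmatrix}$$

*has $2n$ distinct eigenvalues, then $X_j$ converges quadratically to a Hermitian solution.*

*Proof:* The values $\phi(X_j)$ are nonincreasing, so the iterates are bounded by Lemma 13. Let $\hat X$ be a cluster point. Then $\phi(\hat X)=\lim\phi(X_j)$. If this value is zero, $\hat X$ is a global minimizer.

Otherwise the test in Step 2.2 succeeds only finitely often. Pass to a subsequence along which $X_j\to\hat X$ and the two directions converge to $\hat D_1$ and $\hat D_2$. Steps 2.4 and 2.5 give

$$\phi(\hat X+t\hat D_i)\ge\lim\phi(X_{j+1})=\phi(\hat X)\qquad\text{for all real }t .$$

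Here $\hat D_1$ is the gradient at $\hat X$, and $\hat D_2$ is a unit eigenvector for the smallest eigenvalue of the Hessian there. So $\hat X$ is a second-order point, and Theorem 11(a) shows that it is a global minimizer.

Under the additional hypotheses, $\hat X$ solves (1). Then $\mathcal H$ is similar to a block triangular matrix with diagonal blocks $A_{\hat X}$ and $-A_{\hat X}^*$. Their spectra are disjoint, so $\Omega_{\hat X}$ is nonsingular.

Near $\hat X$, the residual norm and the norm of the Newton direction are therefore both comparable to the distance from $\hat X$. In Step 2.1 we have

$$\|Z_0-X_j\|_F\le2\|N_j\|_F,\qquad \|\mathcal R(Z_0)\|_F\le\|\mathcal R(X_j+N_j)\|_F=\|N_jGN_j\|_F .$$

Once $X_j$ is close enough to $\hat X$, it follows that Step 2.2 accepts $Z_0$ and that $\|Z_0-\hat X\|_F\le C\|X_j-\hat X\|_F^2$ for a constant $C$. The same then holds at all later steps. $\square$

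**Remark 15** The limit need not be real or stabilizing. If $A_{\hat X}$ has no imaginary eigenvalues, the classical theory [9, 14] recovers the stabilizing solution from the solution $\hat X$. Let the columns of $W$ be a basis of the antistable invariant subspace of $A_{\hat X}^*$, with $W^*A_{\hat X}=\Lambda W^*$. Solve $\Lambda P+P\Lambda^*=W^*GW$. Then $X_+=\hat X+WP^{-1}W^*$.

## 6 Examples

**Example 1, continued** Replace the off-diagonal entries of $X$ by $b\pm id$. Then

$$\tfrac12\phi(X)=(1-c^2-\rho^2-d^2)^2+4c^2(\rho^2+d^2)+\rho^2 .$$

On the circle $c=0$, $\rho^2=1/2$, $d=0$, the eigenvalues of $A_X$ are $\pm1/2$, in agreement with Theorem 11(b). Moving off the circle in the imaginary direction gives $\phi=1+2(1/2-d^2)^2$, which has negative curvature at $d=0$. In $\mathbb H$ there are two further solutions, given by $c=\rho=0$ and $d=\pm1$.

In the convergence theory of Algorithm 1, controllability can be relaxed to stabilizability [6]. The next example shows that this is impossible in Theorem 11(a), even for $F>0$.

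**Example 2** Let $G=e_1e_1^T$ and

$$A=\begin{bmatrix}0&0&0\\0&-1&1\\0&0&-1\end{bmatrix},\quad
F=\begin{bmatrix}1&\frac12&0\\\frac12&1&0\\0&0&1\end{bmatrix},\quad
X=\begin{bmatrix}-1&0&0\\0&\frac12&\frac14\\0&\frac14&\frac34\end{bmatrix}.$$

The pair $(A,G)$ is stabilizable and $F>0$, so (1) has a stabilizing solution. On the other hand, $\mathcal R(X)=F-I\ne0$.

Let $H\in\mathbb H$ have first column $(h,y,z)^T$, and put $\zeta=y-hz$. The first column of $\mathcal R(X+H)-\mathcal R(X)$ is $(2h-h^2,\,-hy,\,\zeta)^T$. Hence

$$\begin{aligned}
\phi(X+H)-\phi(X)&\ge h^2(2-h)^2+2|\zeta|^2-2h\operatorname{Re}(\zeta+hz)\\
&\ge h^2\Big((2-h)^2-\tfrac12-2|z|\Big).
\end{aligned}$$

This is nonnegative for $|h|,|z|\le1/2$. So $X$ is a false minimum on $\mathbb H$.

## 7 Conclusions

For controllable pairs with $G\ge0$, the existence of false minima depends on the space in which the residual is minimized. On real symmetric matrices, only the square root problem is free of them for all constant terms. Every other pair has exponentially many for an open set of positive definite constant terms, and these trap the exact line search. On Hermitian matrices there are none, and a safeguarded line search minimizes the residual from any starting guess.

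We do not claim that the count in Theorem 7(b) is sharp. We have no bound on the number of steps of Algorithm 2 and have not tested it numerically. It also remains open which uncontrollable pairs are free of false minima on $\mathbb H$.

## A Proof of Lemma 4

The hypotheses and the conclusion are invariant under real changes of coordinates

$$(A,G,X)\mapsto(T^{-1}AT,\ T^{-1}GT^{-T},\ T^TXT).$$

Let $m=\operatorname{rank}G$. Since $AG$ is not symmetric, $n\ge2$.

**The case $n=2$, $m=1$.** We may assume that $A$ is a companion matrix and $G=e_2e_2^T$. Write

$$A=\begin{bmatrix}0&1\\-a_0&-a_1\end{bmatrix},\qquad X_+=\begin{bmatrix}x&\mu^2-a_0\\\mu^2-a_0&2\mu-a_1\end{bmatrix}.$$

Then $A_{X_+}$ is the companion matrix of $(s+\mu)^2$. We can choose $x$ so that the off-diagonal entry of $F(X_+)$ vanishes, which gives

$$F(X_+)=\operatorname{diag}\big(\mu^4-a_0^2,\ 2\mu^2+2a_0-a_1^2\big).$$

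This is positive definite for large $\mu>0$.

**The other cases.** Here $\lfloor m/2\rfloor+\lfloor(n-m)/2\rfloor\ge k$. Choose coordinates with $G=\operatorname{diag}(I_m,0)$, and partition $A$ accordingly. We first arrange that

(i) $A_{22}$ is nonderogatory with negative eigenvalues, of which $\lfloor(n-m)/2\rfloor$ are double and at most one is simple;

(ii) $A_{11}\ne A_{11}^T$ if $m\ge2$.

If $m=n$, then (i) is void and (ii) is the hypothesis. Let $m<n$. The change of coordinates $T=\begin{bmatrix}I&L\\0&I\end{bmatrix}$ preserves $G$ and replaces the diagonal blocks by

$$A_{11}-LA_{21}\qquad\text{and}\qquad A_{22}+A_{21}L .$$

The pair $(A_{22},A_{21})$ is controllable. By Heymann's lemma [7], there are a matrix $L_0$ and a vector $y$ such that the single-input pair $(A_{22}+A_{21}L_0,\,A_{21}y)$ is controllable. This property persists under small changes of $y$. If $m\ge2$, we may therefore assume that the range of $A_{21}^T$ is not contained in $\operatorname{span}\{y\}$.

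Take $L=L_0+yz^T$. Then $A_{22}+A_{21}L$ is nonderogatory. The map from $z$ to its characteristic polynomial $p$ is an affine bijection onto the monic real polynomials of degree $n-m$. Condition (i) says that $p=u^2v$, where $u$ and $v$ are monic, $\deg v\le1$, and $uv$ has distinct negative roots. Such $p$ exist, which settles (i) and (ii) for $m=1$.

For $m\ge2$, the choice of $y$ makes some entry of the skew-symmetric part of $A_{11}-LA_{21}$ a nonconstant affine function of $p$. This function extends to a nonzero linear functional on the polynomials of degree at most $n-m$.

Suppose that the functional vanished at all $p=u^2v$ allowed by (i). The allowed pairs $(u,v)$ form a nonempty open set of pairs of monic polynomials. By the identity theorem and homogeneity, the functional would vanish at $u^2v$ for all $u,v$ of at most these degrees. Such products span the whole space, a contradiction. So some $L$ achieves both (i) and (ii).

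Next we treat the first block. If $m\ge2$, put $S=A_{11}-A_{11}^T\ne0$. For each $j\le\lfloor m/2\rfloor$, the function $Q\mapsto(Q^TSQ)_{2j-1,2j}$ is real analytic and not identically zero on the connected group $SO(m)$. After an orthogonal change of the first $m$ coordinates, we may thus assume that all entries $S_{2j-1,2j}$ are nonzero.

For any $m\ge1$, choose a symmetric $Z$ such that $A_{11}-Z$ is upper triangular with diagonal $-1,-1,-2,-2,\dots$. For $m\ge2$, its entries above the diagonal are those of $S$. Hence it is nonderogatory and has $\lfloor m/2\rfloor$ double eigenvalues.

Let $Y$ be the symmetric solution of $A_{22}^TY+YA_{22}=-I-A_{12}^TA_{12}$, and set

$$X_+=\begin{bmatrix}Z+\sigma I&A_{12}\\A_{12}^T&Y\end{bmatrix}.$$

Multiplying out gives

$$A_{X_+}=\begin{bmatrix}A_{11}-Z-\sigma I&0\\A_{21}&A_{22}\end{bmatrix},\qquad
F(X_+)=\begin{bmatrix}\sigma^2I+O(\sigma)&F_{12}\\F_{12}^T&I\end{bmatrix},$$

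where $F_{12}=-A_{12}A_{22}-A_{11}^TA_{12}-A_{21}^TY$ does not depend on $\sigma$.

For large $\sigma>0$, the matrix $F(X_+)$ is positive definite and the diagonal blocks of $A_{X_+}$ have disjoint spectra. Then $A_{X_+}$ is nonderogatory, its eigenvalues are negative and at most double, and $\lfloor m/2\rfloor+\lfloor(n-m)/2\rfloor\ge k$ of them are double. $\square$
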